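# Cycles and Universal Dynamics in Stochastic Multi-Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic multi-gradient descent algorithm (SMGDA) follows a biased direction. Jones, Congedo and Le Maître analyze it as stochastic gradient descent on a potential, and conclude that it settles on a subset of the Pareto set. We ask when such a potential exists, and what the iterates can do without one.

We give three strongly convex quadratics on $\mathbb R^3$ for which SMGDA almost surely accumulates near an entire circle in the Pareto set. This happens from every starting point and for every sufficiently small isotropic Gaussian perturbation of the design, so a large batch does not restore convergence. In higher dimension the same class of problems produces, to any accuracy, every flow on the Pareto set and every connected limit set.

We also classify the smooth strongly convex problems on which SMGDA settles for every additive noise in a class containing all nondegenerate Gaussians. In dimension at least three, they are exactly those whose objectives have equal Hessians. In the plane, the Hessians may also differ by multiples of the identity.

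## 1 Notation

| Symbol | Description |
|---|---|
| $G=(g_1,\dots,g_k)$ | Objectives on $\mathbb R^d$, with $k,d\ge2$ |
| $\nabla G$ | The tuple $(\nabla g_1,\dots,\nabla g_k)$ |
| $v(a)$ | Point of least norm in the convex hull of $a=(a_1,\dots,a_k)$ |
| $\lvert a\rvert$ | For a tuple, $\max_i\lvert a_i\rvert$ |
| $v_G$ | The multi-gradient $v\circ\nabla G$ |
| $h,\ \psi_s$ | Mean field of SMGDA, and the flow of $\dot x=-h(x)$ |
| $\tau_t$ | Sum of the step sizes before iteration $t$ |
| $\mathcal P$ | Pareto set in design space |
| $d_H$ | Hausdorff distance |

## 2 Introduction

The multiple-gradient descent algorithm [4] decreases several objectives at once by moving along $-v_G$. Its stochastic version [13] applies the same rule to noisy gradients:

$$x_{t+1}=x_t-\varepsilon_t\,v\big(\nabla G(x_t)+\xi_t\big),\qquad \sum_t\varepsilon_t=\infty,\quad\sum_t\varepsilon_t^2<\infty. \tag{1}$$

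The steps $\varepsilon_t>0$ are deterministic, and the $\xi_t$ are independent copies of a centered tuple $\xi$. Throughout, the objectives are $C^\infty$, with $\mu I\preceq\nabla^2g_i\preceq LI$ and $\mu>0$. Because $v$ is nonlinear, the *mean field*

$$h(x)=\mathbb E\,v\big(\nabla G(x)+\xi\big)$$

differs from $v_G$. We consider two kinds of noise.

**Definition 1 (Design noise).** The $g_i$ are quadratic, and one observes the gradients of $g_i(x+\sigma W)$ with $W\sim\mathcal N(0,I_d)$. Thus $h(x)=\mathbb E\,v_G(x+\sigma W)$. Averaging a batch of $N$ gradients replaces $\sigma$ by $\sigma/\sqrt N$.

**Definition 2 (Admissible noise).** The tuple $\xi$ is the sum of a centered nondegenerate Gaussian vector in $\mathbb R^{dk}$ and an independent centered bounded vector.

Jones, Congedo and Le Maître [8] use design noise in their experiments. They integrate $h$ along rays to define a potential $\Phi_F$, and use $\nabla\Phi_F=h$ to deduce convergence to a zero of $h$ [8, Theorem 4]. That identity requires $Dh$ to be symmetric. Since even $v_G$ need not be a gradient, as noted in [12], it is natural to ask whether some other Lyapunov function rescues the conclusion.

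Earlier work on the bias concerns the distance to the Pareto set. Liu and Vicente [11] control it with growing batches. Zhou et al. [16] and Fernando et al. [6] show that a fixed batch can miss the Pareto set. The sharpest bound we know, due to Chen [3], makes the long-run average of $|v_G(x_t)|^2$ at most a constant times the noise variance. These results do not describe motion *along* the Pareto set. We know of no earlier example of SMGDA cycling there, and of no characterization of the problems on which it settles.

We have two aims:

1. To find which long-run behaviors arbitrarily small design noise can produce.
2. To determine exactly which problems have a potential, and on which ones SMGDA settles, for every admissible noise.

For the first aim we derive a slow flow on the Pareto set (Theorem 3). It has an attracting cycle in an explicit example (Theorem 6), where the conclusion of [8, Theorem 4] fails. It can also approximate any prescribed flow (Theorem 7). For the second aim, Theorems 2 and 9 give matching sufficient and necessary conditions.

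Several ideas are borrowed. We use the dynamical approach to stochastic approximation [1], which has produced non-convergence results for games [2, 7]. The reduction is in the spirit of Fenichel [5], and the universality statement is modeled on Smale's theorem for competing species [15]. Noise-induced drift along a manifold of equilibria appears in [9, 10]. That drift vanishes with the step size, whereas ours belongs to the mean field and persists under (1).

## 3 Background: The Mean Field and Its Limit Sets

A nonempty compact invariant set of a flow is *internally chain transitive* (ICT) if any two of its points can be joined by chains of arbitrarily long orbit segments in the set, with arbitrarily small jumps. Such a set is connected and has no proper attractor [1, Proposition 5.3]. In particular, it cannot meet a level set of a $C^1$ function on which the derivative of that function along the flow has a fixed strict sign.

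An equilibrium is *unstable* if its linearization has an eigenvalue with positive real part. For either kind of noise, $h$ is smooth and has linear growth. Strong convexity gives

$$\langle h(x),x\rangle\ge\mu|x|^2-\big(|\nabla G(0)|+\mathbb E|\xi|\big)|x|. \tag{2}$$

**Lemma 1.** *For either kind of noise and any starting point, the following hold.*

*(a) Almost surely $(x_t)$ is bounded, its limit set is ICT for $\psi$, and for every $T$,*

$$\sup\big\{|x_{t'}-\psi_{\tau_{t'}-\tau_t}(x_t)|:\ 0\le\tau_{t'}-\tau_t\le T\big\}\longrightarrow0\quad(t\to\infty).$$

*(b) The iterates converge to a given unstable equilibrium of $\psi$ with probability zero.*

*Proof.* Let $\Phi$ be the squared distance to a large ball centered at the origin. By (2),

$$\mathbb E_t\Phi(x_{t+1})\le\Phi(x_t)+C\varepsilon_t^2(1+\Phi(x_t)).$$

Supermartingale convergence gives boundedness. With $e_t=v(\nabla G(x_t)+\xi_t)-h(x_t)$, the martingale $\sum\varepsilon_te_t$ then converges almost surely. Boundedness and convergence of this series imply (a), by [1, Proposition 4.1 and Theorem 5.7].

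For (b) we use [14, Theorem 2.2.4]. For a $C^2$ mean field, it excludes convergence to an unstable equilibrium provided that, on the event of convergence:

- the conditional covariance of $e_t$ is eventually bounded below by a positive multiple of $I$;
- its conditional fourth moment is bounded;
- $\sum_{s>t}\varepsilon_s^2|e_s|^2=o\big((\sum_{s>t}\varepsilon_s^2)^{1/2}\big)$.

The second condition is clear. The third follows from Cauchy–Schwarz, since $\sum\varepsilon_s^2(1+|\xi_s|)^4<\infty$ almost surely.

For the first, the covariance is continuous in $x$, so it suffices that the update is never supported on an affine hyperplane. For admissible noise, $\xi$ has full support and $v$ is continuous and onto. For design noise, $W$ has full support and $\langle v_G(re),e\rangle\to\infty$ as $r\to\infty$, for each unit vector $e$. □

### 3.1 Warm Up: Two Cases in Which SMGDA Settles

**Theorem 2.** *Suppose that either*

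*(i) $\nabla^2g_1\equiv\dots\equiv\nabla^2g_k$, or*

*(ii) $d=2$ and every $\nabla^2g_i(x)-\nabla^2g_j(x)$ is a multiple of $I$.*

*Then $h(x_t)\to0$ almost surely for every admissible noise.*

*Proof of (i).* Write $\nabla g_i=\nabla g_1+c_i$, and define the convex function

$$\Psi(y)=\tfrac12\,\mathbb E\operatorname{dist}\big(y,-\operatorname{conv}\{c_i+\xi_i\}_{i\le k}\big)^2.$$

Then $h=\nabla\Psi\circ\nabla g_1$, so $\Phi=\Psi\circ\nabla g_1$ satisfies

$$\nabla\Phi=(\nabla^2g_1)\,h. \tag{3}$$

At a maximum of $\Phi$ on the limit set, invariance gives $\langle\nabla\Phi,h\rangle=0$, and hence $h=0$. That maximum is therefore the global minimum of $\Psi$. It follows that $h$ vanishes on the whole limit set. □

*Proof of (ii).* The map $v$ is continuous and semialgebraic. On coordinate lines it is piecewise $C^1$ and monotone, with a bounded number of pieces. Thus $v\in W^{1,1}_{\rm loc}$, and we may differentiate under the expectation.

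Near almost every $a$, the vector $v=\sum\alpha_ia_i$ is the projection of $0$ onto the affine hull of a fixed affinely independent subfamily, whose weights are positive. Let $\Pi$ project onto the orthogonal complement of the directions of this hull, so that $\Pi v=v$. For $i,j$ in the subfamily, differentiation gives

$$\Pi\,dv=\Pi\sum_l\alpha_l\,da_l,\qquad\langle dv,a_i-a_j\rangle=-\langle v,da_i-da_j\rangle. \tag{4}$$

Hence $\partial_{a_i}v=\alpha_i\Pi-r_iv^\top$, with $\Pi r_i=0$ and $\sum r_i=0$. In particular $\sum_i\partial_{a_i}v=\Pi$ and $\operatorname{tr}\partial_{a_i}v=\alpha_i\operatorname{tr}\Pi$.

At a given $x$, write $\nabla^2g_i=H+c_iI$ with $H\succ0$ and all $c_i\ge0$. Since $\Pi=I$ with positive probability,

$$\operatorname{div}h=\mathbb E\Big[\operatorname{tr}(\Pi H)+\sum_ic_i\alpha_i\operatorname{tr}\Pi\Big]>0.$$

Thus $\psi$ decreases area. By a theorem of Benaïm and Hirsch [1, Section 6], the limit set of a bounded sequence that tracks an area-decreasing planar flow as in Lemma 1(a) consists of equilibria. □

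Section 7 shows that there are no other cases.

## 4 How the Bias Moves the Iterates: A Slow Flow on the Pareto Set

In Sections 4–6 we use design noise. Put $m=k-1$, and let $\Theta\subset\mathbb R^m$ be a simplex with $0$ in its interior. The convex combinations of the objectives can be written as

$$g_\theta=g_0-\langle\theta,U\rangle,\qquad\theta\in\Theta,$$

where $U:\mathbb R^d\to\mathbb R^m$ is quadratic and the vertices of $\Theta$ give $g_1,\dots,g_k$. Let $H_\theta$ and $X(\theta)$ be the Hessian and minimizer of $g_\theta$, so that $\mathcal P=X(\Theta)$. Set $u=U\circ X$ and $K_j=\nabla^2U_j$.

**Assumption 4.1.** $DU$ has rank $m$ on $\mathcal P$.

Then $Du=DU\,H_\theta^{-1}DU^\top\succ0$, so $u$ is a diffeomorphism near $\Theta$. Let $P(x)$ be the orthogonal projector onto $\ker DU(x)$. Define the *slow field* $S$ by

$$B_j(\theta)=\operatorname{tr}\big(K_j\,P(X(\theta))\,H_\theta\big),\qquad S=(Du)^{-1}B. \tag{5}$$

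The next condition keeps the limit set away from the boundary of $\mathcal P$.

**Assumption 4.2.** There are $\Phi\in C^1(\mathbb R^m)$ and $c\in\mathbb R$ such that:

1. for $\theta\in\partial\Theta$, we have $\Phi(u(\theta))>c$, and $\langle\nabla\Phi(u(\theta)),N\rangle>0$ for every nonzero outer normal $N$ at $\theta$;
2. for $\theta\in\Theta$ with $\Phi(u(\theta))\ge c$, we have $\langle\nabla\Phi(u(\theta)),B(\theta)\rangle<0$.

The set $\Theta_c=\{\theta\in\Theta:\Phi(u(\theta))\le c\}$ is then a compact subset of $\operatorname{int}\Theta$.

**Theorem 3.** *Under Assumptions 4.1 and 4.2, let $Z\subset\operatorname{int}\Theta$ be a finite set of hyperbolic unstable equilibria of $\dot\theta=S(\theta)$. For all $\eta,T>0$ there is $\sigma_0>0$ with the following property. For $0<\sigma<\sigma_0$, any starting point and any steps as in (1), almost surely:*

*(a) the limit set $\Lambda$ satisfies $d_H(\Lambda,X(\Gamma))\le\eta$ for some ICT set $\Gamma\subset\Theta_c$ of $S$ that is not a single point of $Z$;*

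*(b) for every large $t$, some solution of $\dot\theta=S(\theta)$ in $\Theta_c$ satisfies $|x_{t'}-X(\theta(s))|\le\eta$ whenever $s=\sigma^2(\tau_{t'}-\tau_t)\in[0,T]$.*

We first identify the limits of the ICT sets of the mean flow. We then examine the points of $Z$.

**Lemma 4.** *Let $\sigma\to0$ along a sequence, and let $\Lambda_\sigma$ be ICT for the corresponding mean flow. Along a subsequence, $\Lambda_\sigma\to X(\Gamma)$ in $d_H$, where $\Gamma\subset\Theta_c$ is ICT for $S$. If $x_\sigma\in\Lambda_\sigma$ tends to $X(\theta(0))$, then $\psi_{s/\sigma^2}(x_\sigma)\to X(\theta(s))$ locally uniformly in $s\in\mathbb R$, where $\dot\theta=S(\theta)$.*

*Proof.* By (2), the sets $\Lambda_\sigma$ lie in a fixed ball. We may assume that they converge, and we pass to further subsequences freely.

*Step 1: the limit lies in $\mathcal P$.* The continuous function

$$M(x)=\min_{\theta\in\Theta}\big[g_\theta(x)-g_\theta(X(\theta))\big]\ge0$$

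vanishes exactly on $\mathcal P$. Let $x_\sigma$ maximize $M$ on $\Lambda_\sigma$, and suppose $x_\sigma\to x\notin\mathcal P$. Since $h\to v_G$ locally uniformly,

$$\langle\nabla g_i(x_\sigma),h(x_\sigma)\rangle\to\langle\nabla g_i(x),v_G(x)\rangle\ge|v_G(x)|^2>0$$

for every $i$. Flowing backward from $x_\sigma$ for a short time then increases all the objectives, and hence increases $M$. This contradicts the choice of $x_\sigma$.

*Step 2: expansion near $\mathcal P$.* Near $\mathcal P$, set $p=P\nabla g_0$, which equals $P\nabla g_\theta$ for every $\theta$. Extend $p$ to a smooth compactly supported field. At $X(\theta)$ we have $p=0$ and $Dp=PH_\theta$.

Put $\beta_j=\operatorname{tr}(K_jDp)$, so that $\beta\circ X=B$. Taking the Laplacian of $\langle\nabla U_j,p\rangle=0$ gives $\langle\nabla U_j,\Delta p\rangle=-2\beta_j$. The field $p_\sigma=\mathbb E\,p(\cdot+\sigma W)$ equals $p+\frac{\sigma^2}2\Delta p+O(\sigma^4)$ in $C^1$. Therefore

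$$-DU\,p_\sigma=\sigma^2\beta+O(\sigma^4)\quad\text{in }C^1\text{ near }\mathcal P. \tag{6}$$

For $x$ near $\mathcal P$, the minimizer $\hat\theta(x)$ of $|\nabla g_\theta(x)|$ over $\Theta$ is unique and continuous, and $\hat\theta(X(\theta))=\theta$. Its optimality condition says that $N(x)=DU(x)v_G(x)$ lies in the normal cone of $\Theta$ at $\hat\theta(x)$. With $DU^+=DU^\top(DU\,DU^\top)^{-1}$, we obtain

$$v_G=p+DU^+N. \tag{7}$$

*Step 3: confinement.* Now let $x_\sigma$ maximize $\Phi\circ U$ on $\Lambda_\sigma$, with $x_\sigma\to X(\theta)$. For $x,x'$ in a small fixed ball about $X(\theta)$, the vector $N(x')$ lies in the normal cone at $\theta$, because $\Theta$ is a polytope. Also, $DU(x)DU(x')^+$ is close to $I$. The first part of Assumption 4.2 gives

$$\langle\nabla\Phi(U(x)),\,DU(x)DU(x')^+N(x')\rangle\ge0.$$

Apply this with $x=x_\sigma$ and $x'=x_\sigma+\sigma W$. The event that $x'$ leaves the ball contributes $o(\sigma^2)$. By maximality, (6) and (7),

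$$0=-\langle\nabla\Phi(U),DU\,h\rangle(x_\sigma)\le\sigma^2\big(\langle\nabla\Phi(u(\theta)),B(\theta)\rangle+o(1)\big).$$

The second part of Assumption 4.2 forces $\Phi(u(\theta))<c$. Hence the limit is $X(\Gamma)$ with $\Gamma\subset\Theta_c$.

*Step 4: the limiting dynamics.* On a neighborhood of $X(\operatorname{int}\Theta)$ we have $N=0$, so $v_G=p$. Differentiating the Gaussian density shows that, locally on this neighborhood,

$$h=p_\sigma+o(\sigma^2)\quad\text{in }C^1. \tag{8}$$

In the time scale $s$ of the statement, $\theta=u^{-1}(U(x))$ therefore satisfies $\dot\theta=S(\theta)+o(1)$, uniformly along orbits in $\Lambda_\sigma$. Gronwall's inequality gives the convergence of orbits, and with it the invariance of $\Gamma$.

Finally, fix $T'>0$. By subdividing segments, chains in $\Lambda_\sigma$ may be taken with slow durations in $[T',2T']$. Replace their nodes by nearest points of $X(\Gamma)$. This gives chains for $S$ whose jumps are arbitrarily small as $\sigma\to0$. Thus $\Gamma$ is ICT. □

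**Lemma 5.** *For $\theta_*\in Z$, there is a neighborhood of $X(\theta_*)$ that, for all small $\sigma$, contains at most one nonempty compact invariant set of $\psi$. Any such set is an unstable equilibrium.*

*Proof.* Let the columns of $E$ be an orthonormal basis of $\ker DU(X(\theta_*))$, and put $A_2=E^\top H_{\theta_*}E\succ0$. Since $A_2$ is invertible,

$$y=\big(U(x)-u(\theta_*),\ E^\top p(x)\big)$$

is a local coordinate system. By (6), (8) and $Dp=PH_{\theta_*}$ at $X(\theta_*)$, the Jacobian of the mean dynamics in these coordinates is

$$J=\begin{pmatrix}\sigma^2(A_1+o(1))&O(\sigma^2)\\ o(1)&-A_2+o(1)\end{pmatrix}\qquad\text{as }(\sigma,y)\to0,$$

where $A_1$ is similar to $DS(\theta_*)$.

By hyperbolicity, there is a symmetric $Q_1$, positive on the unstable space of $A_1$, with $Q_1A_1+A_1^\top Q_1\succ0$. Let $Q=\operatorname{diag}(Q_1,-R\sigma^2I)$. Then

$$\sigma^{-2}QJ=\begin{pmatrix}Q_1A_1+o(1)&O(1)\\R\,o(1)&R(A_2+o(1))\end{pmatrix}.$$

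Choose $R$ large, and then a small coordinate ball and small $\sigma$. The symmetric part of $QJ$ is then uniformly positive definite on the ball.

Let $\zeta$ be the difference of two complete orbits in the ball, and put $q=\langle\zeta,Q\zeta\rangle$. Then $\dot q\ge c_1|\zeta|^2\ge c_2|q|$, with positive constants depending on $\sigma$. A nonzero value of $q$ would grow exponentially in one time direction. Hence $q\equiv0$ and $\zeta\equiv0$.

There is thus at most one complete orbit, and it is an equilibrium. The same inequality for the linearized equation, started with $q>0$, proves instability. □

*Proof of Theorem 3.* Apply Lemmas 4 and 5 to arbitrary sequences $\sigma\to0$. For small $\sigma$, every ICT set of $\psi$ either satisfies (a) or is one of at most $|Z|$ unstable equilibria. Moreover, every orbit in an ICT set follows a slow orbit within $\eta/2$ for slow time $T$. These statements do not involve the starting point or the steps. Lemma 1(b) excludes the exceptional equilibria, and Lemma 1(a) gives both conclusions. □

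## 5 Example: Three Quadratics in 3D

Write $x=(z,w)\in\mathbb C\times\mathbb R$, and set $\kappa=(1+2\mathrm i)/\sqrt5$. Consider

$$g_j(z,w)=\tfrac12|z|^2+\tfrac12w^2-\tfrac45\operatorname{Re}\big(e^{-2\pi\mathrm ij/3}\,z\,(1+\kappa w)\big),\qquad j=1,2,3. \tag{9}$$

Each Hessian has eigenvalues $1/5$, $1$ and $9/5$.

**Theorem 6.** *The Pareto set of (9) contains a circle $\mathcal C$ of positive radius with the following property. For each $\eta>0$ and all sufficiently small $\sigma>0$, with any starting point and any steps as in (1), the limit set $\Lambda$ almost surely satisfies*

$$d_H(\Lambda,\mathcal C)\le\eta,\qquad\text{and}\qquad\liminf_t|h(x_t)|>0.$$

*Proof.* Here $g_0=\frac12|x|^2$ and $U=zq$, where $q=1+\kappa w\ne0$. Assumption 4.1 follows. The set $\Theta\subset\mathbb C$ is an equilateral triangle centered at $0$, with inradius $2/5$.

Put $r=|\theta|$. Solving $\nabla g_\theta=0$ gives

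$$z=\theta\bar q,\qquad w=\frac{r^2}{\sqrt5\,(1-r^2)},\qquad u(\theta)=|q|^2\theta.$$

In particular, $|u|$ increases with $r$. Since $\kappa\bar q=\kappa+w$,

$$\chi:=\frac{\kappa\bar q}{\bar\kappa q}=e^{\mathrm i\omega},\qquad\omega=2\arctan\big(2(1-r^2)\big)\in(0,\pi).$$

The kernel of $DU$ is spanned by $\nu=(-\bar\kappa\chi\theta,1)$. The Hessian acts by

$$H_\theta(z',w')=\big(z'-\bar\kappa\theta w',\ w'-\operatorname{Re}(\bar\theta\kappa z')\big),$$

so $H_\theta\nu=\big(-\bar\kappa\theta(1+\chi),\ 1+r^2\cos\omega\big)$. Also $D^2U[(z',w'),(z'',w'')]=\kappa(z'w''+z''w')$. Formula (5) becomes

$$B(\theta)=\frac{D^2U[\nu,H_\theta\nu]}{|\nu|^2}=-\frac{\theta}{1+r^2}\Big(F(r)+\mathrm i\,(2+r^2\cos\omega)\sin\omega\Big), \tag{10}$$

where $F(r)=1+2\cos\omega+r^2\cos^2\omega$.

The function $F$ is strictly increasing, because $\cos\omega$ increases with $r$ and $2+2r^2\cos\omega>0$. At $r=0$ we have $\cos\omega=-3/5$, so $F=-1/5$. At $r=2/5$ we have $\tan(\omega/2)=42/25<\sqrt3$, so $\cos\omega>-1/2$ and $F>0$. Thus $F$ has a unique zero $r_*\in(0,2/5)$.

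The slow flow is $\dot u=B$. By (10), $r$ increases on $(0,r_*)$ and decreases above $r_*$, and the angular velocity never vanishes. Its only ICT sets are the origin and the circle $|\theta|=r_*$. The linearization at the origin is multiplication by $(1-8\mathrm i)/5$, which is hyperbolic and unstable.

Assumption 4.2 holds with $\Phi=|\cdot|^2$ and the level corresponding to any radius in $(r_*,2/5)$. Apply Theorem 3 with $Z=\{0\}$ and $\mathcal C=X(\{|\theta|=r_*\})$. Finally, $B\ne0$ on this circle. By (6) and (8), $h$ has no zero in a fixed neighborhood of $\mathcal C$ when $\sigma$ is small. □

The mean flow thus has a compact invariant set without equilibria. No function can decrease strictly along every nonconstant orbit, if it is continuous, as one sees at its maximum on that set. So neither $\Phi_F$ nor any replacement is a strict Lyapunov function for this problem.

## 6 The Bias Produces Every Flow on the Pareto Set

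We keep quadratic objectives and isotropic Gaussian noise, and allow the dimension to grow.

**Theorem 7.** *Let $V$ be a smooth vector field on $\Theta\subset\mathbb R^{k-1}$, and let $\eta>0$. There are a dimension $d$, a constant $\gamma>0$, and $k$ strongly convex quadratics on $\mathbb R^d$ satisfying Assumption 4.1, such that*

$$\|u-\mathrm{id}\|_{C^1(\Theta)}+\|\gamma S-V\|_{C^1(\Theta)}\le\eta.$$

*Proof.* Consider the functions $1/(1-\langle\kappa,\theta\rangle)$, for small $\kappa\in\mathbb R^m$ with nonzero first coordinate. Their closed span in $C^1(\Theta)$ contains these functions for all small $\kappa$. It therefore contains their $\kappa$-derivatives at $0$, which give all monomials. So it is the whole space.

We can thus choose $\kappa_l,\ell_l\in\mathbb R^m$, for $1\le l\le n$, such that $D_l(\theta)=1-\langle\kappa_l,\theta\rangle>0$ on $\Theta$ and

$$\widetilde V=-\sum_l\frac{\kappa_{l,1}}{D_l}\,\ell_l$$

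is within $\eta/2$ of $V$ in $C^1$.

For $x=(z,y)\in\mathbb R^m\times\mathbb R^n$ and small $\lambda>0$, define

$$g_0=\tfrac12|z|^2+\sum_l\big(\tfrac12\lambda^3y_l^2-\lambda^2y_l\big),\qquad U=z+\lambda^3\sum_l\big(\tfrac12y_l^2\,\kappa_l+z_1y_l\,\ell_l\big).$$

The diagonal blocks of $H_\theta$ are $I$ and $\lambda^3\operatorname{diag}(D_l)$, and its off-diagonal blocks are $O(\lambda^3)$. The Schur complement is $\lambda^3\operatorname{diag}(D_l)+O(\lambda^6)$, so $H_\theta\succ0$.

With $Y=\lambda y$, the equations for $X(\theta)$ read

$$z=\theta+\lambda^2e_1\sum_l\langle\theta,\ell_l\rangle Y_l,\qquad D_lY_l=1+\lambda z_1\langle\theta,\ell_l\rangle.$$

This linear system is invertible at $\lambda=0$. Its solution is smooth in $(\theta,\lambda)$, so all the following expansions hold in $C^1(\Theta)$. At $X(\theta)$,

$$u=\theta+O(\lambda),\qquad\partial_zU=I+O(\lambda^2),\qquad\partial_{y_l}U=\lambda^2\kappa_l/D_l+O(\lambda^3).$$

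Assumption 4.1 follows. Moreover, the $(y_l,z_1)$ entry of $P=I-DU^+DU$ is $-\lambda^2\kappa_{l,1}/D_l+O(\lambda^3)$.

We have $H_\theta=\operatorname{diag}(I,0)+O(\lambda^3)$ and $K_j=O(\lambda^3)$. In the rows of $K_j$ indexed by $z$, the only nonzero entries are $(K_j)_{z_1y_l}=\lambda^3\ell_{l,j}$. Hence

$$B_j=\sum_l\lambda^3\ell_{l,j}P_{y_lz_1}+O(\lambda^6)=\lambda^5\big(\widetilde V_j+O(\lambda)\big).$$

Take $\gamma=\lambda^{-5}$ with $\lambda$ small. □

**Corollary 8.** *Let $k\ge3$, let $C\subset\Theta$ be nonempty, compact and connected, and let $\eta>0$. There are $k$ strongly convex quadratics and a closed curve $\Gamma\subset\Theta$, with $d_H(\Gamma,C)\le\eta$, for which the conclusion of Theorem 6 holds with $X(\Gamma)$ in place of $\mathcal C$.*

*Proof.* Choose $\rho\le1$ so that the closed ball of radius $2\rho$ about $0$ lies in $\operatorname{int}\Theta$. On $\mathbb C\times\mathbb R^{m-2}$, let

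$$V_0(\zeta,\zeta')=\big((\rho^2-|\zeta|^2+\mathrm i)\zeta,\ -\zeta'\big).$$

Its ICT sets are a hyperbolic unstable equilibrium and a hyperbolic attracting circle. Also $\langle V_0(\theta),\theta\rangle<0$ for $|\theta|>\rho$.

Let $O$ be the open $\eta/2$-neighborhood of $C$ in $\operatorname{int}\Theta$, which is connected. A diffeomorphism compactly supported in $\operatorname{int}\Theta$ moves the circle into $O$. Since $m\ge2$, a second one, compactly supported in $O$, sends finitely many points of the curve to an $\eta/4$-net of $O$. Their composition $\Psi$ maps the circle to a curve within $\eta/2$ of $C$.

Apply Theorem 7 to $V=\Psi_*V_0$. With $\Phi=|\Psi^{-1}|^2$ and $c=4\rho^2$, the strict inequalities of Assumption 4.2 hold for $(u,B)=(\mathrm{id},V)$. They therefore hold for a close enough approximation.

As in Step 4 of Lemma 4, the ICT sets of $\gamma S$ lie near those of $V$. By hyperbolicity, they are exactly the continuation of the equilibrium and the continuation $\Gamma$ of the cycle. Conclude as in Theorem 6. □

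Taking $C=\Theta$ gives a problem on which a single run of unmodified SMGDA returns near every trade-off infinitely often.

For $k=4$, one may instead take $V$ to be the Lorenz field, translated and scaled so that an absorbing ball is centered at $0$ inside $\Theta$. Assumption 4.2 holds with $\Phi=|\cdot|^2$. Theorems 3(b) and 7 then give quadratics on which the iterates follow Lorenz orbits, to any prescribed accuracy over windows of any prescribed length.

## 7 Outside the Warm-Up Cases, Some Noise Prevents Convergence

We return to general objectives and admissible noise. Two objectives now suffice for non-convergence, although the noise we construct may be large.

**Theorem 9.**

*(a) If neither condition of Theorem 2 holds, there is an admissible noise for which $\psi$ has exactly one equilibrium, and that equilibrium is unstable. Consequently, from every starting point, almost surely $x_t$ does not converge and $h(x_t)\not\to0$.*

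*(b) For two quadratics whose Hessians do not commute, this noise can be chosen Gaussian.*

*(c) The field $h$ is a gradient for every admissible noise if and only if $\nabla^2g_1\equiv\dots\equiv\nabla^2g_k\equiv cI$ for some constant $c$.*

Part (c) singles out translates of one round paraboloid, which are the test problems of [8].

We first show that noise can realize a family of simple fields, and then choose an unstable member of that family. Put

$$\bar a=\tfrac12(a_1+a_2),\qquad\delta=\tfrac12(a_1-a_2),$$

and write $\bar a(x),\delta(x)$ when $a=\nabla G(x)$. Let $\varphi(r)=\mathbb E\operatorname{sign}(r+\zeta)$ with $\zeta\sim\mathcal N(0,1)$. This function is odd and smooth, with $|\varphi|<1$ and $\varphi'>0$.

**Lemma 10.** *There is $q_0\in(0,1)$, depending only on $\mu,L,d,k$, with the following property. Let $A$ be symmetric, with $I-A\succeq0$ and $\operatorname{tr}(I-A)\le q_0$. Let $|n|=1$, $b\perp n$, $c,\delta_0\in\mathbb R^d$ and $\rho>0$. There is a sequence of admissible noises whose mean fields $h_N$ converge in $C^1_{\rm loc}$ to*

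$$h_\infty(x)=A\bar a(x)+c+b\,\varphi\big(\langle n,\delta(x)-\delta_0\rangle/\rho\big), \tag{11}$$

*and the zeros of all the $h_N$ lie in one ball.*

*Proof.* Write $I-A=\sum_jq_jf_jf_j^\top$, with unit vectors $f_j$ and $q_j\ge0$. Choose unit vectors $e_j\perp f_j$, and put $p=(1-\sum q_j)/3$.

Let $s,s'$ be independent fair signs. Independently of them, draw a row of the table below to define tuples $Y$ and $y$. For $i\ge3$, set $y_i=0$.

| Probability | $Y$ | $(y_1,y_2)$ | Limit averaged over signs |
|---|---|---|---|
| $p$ | $s(n,2n,2n,\dots)$ | $(c/p,\,-\delta_0)$ | $a_1+c/p$ |
| $p$ | $s(2n,n,2n,\dots)$ | $(\delta_0-c/p,\,0)$ | $a_2$ |
| $p$ | $s(n,n,2n,\dots)$ | $(-\delta_0-sb/p,\ \delta_0+sb/p)$ | $\bar a+\frac bp\operatorname{sign}\langle n,\delta-\delta_0\rangle$ |
| $q_j$ | $s(e_j+s'f_j,\,e_j-s'f_j,\,2e_j,\dots)$ | $(0,0)$ | $(I-f_jf_j^\top)\bar a$ |

The variables $Y$, $y$ and $v(Y)$ are centered. We claim that, for almost every $a$, the last column is the sign-averaged limit as $R\to\infty$ of

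$$E_R(a)=v(a+y+RY)-R\,v(Y).$$

Consider the first three rows, and let $r=|a+y|\le R/4$. The minimum-norm vector $v$ satisfies $\langle v,sn\rangle\ge R-r$ and $|v|\le R+r$. Its inner product with a vertex having $Y_i=2sn$ exceeds that with a vertex having $Y_i=sn$ by at least

$$R(R-r)-2r(R+r)>0.$$

Only vertices with $Y_i=sn$ can therefore carry weight. This proves the first two limits. In the third row, minimization over the remaining segment gives the limit $\bar a-s\operatorname{sign}\langle n,\delta'\rangle\,\delta'$, where $\delta'=\delta-\delta_0-sb/p$. Averaging over $s$ gives the stated value, since $b\perp n$.

In the last row, $v$ is smooth near $Y$, and its weights at $Y$ are $(\frac12,\frac12,0,\dots)$. Homogeneity and (4) give the limit $(I-f_jf_j^\top)\bar a-s'f_j\langle e_j,\delta\rangle$. This proves the claim.

In every row, $|E_R(a)|\le C|a+y|$ with $C=C(d,k)$. This follows from the preceding analysis when $|a+y|/R$ is small, and from $|E_R(a)|\le|a+y|+3R$ otherwise.

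Now take $R$ uniform on $\{2^{N+1},\dots,2^{2N}\}$ and $W$ standard Gaussian in $\mathbb R^{dk}$, independently of everything else. Set

$$\xi=RY+y+\sqrt2\,\rho W.$$

This noise is admissible, and $h_N(x)=\mathbb E\,E_R(\nabla G(x)+\sqrt2\rho W)$. The weighted sum of the last column is $A\bar a+c+b\operatorname{sign}\langle n,\delta-\delta_0\rangle$. Dominated convergence, with derivatives placed on the Gaussian density, proves (11).

It remains to confine the zeros. In the first three rows, $E_R(a)$ is a convex combination of the $a_i+y_i$, plus an error of size at most $R\,\mathbf 1\{R<4|a+y|\}$. Summing a geometric series bounds the mean of this error over $R$ by $8|a+y|/N$. Therefore

$$\langle h_N(x),x\rangle\ge\big((1-q_0)\mu-Cq_0L-8L/N\big)|x|^2-C'|x|,$$

where $C'$ does not depend on $N$. Choose $q_0$ small and discard small $N$. □

**Lemma 11.** *Let $D$ be symmetric and not a multiple of $I$, and let $K$ be a square matrix. Suppose some eigenvector $n_0$ of $D$ satisfies $Kn_0\notin\mathbb Rn_0$. Then there are orthogonal vectors $b,n$ with $|n|=1$ and*

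$$\langle b,Dn\rangle<0<\langle b,Kn\rangle.$$

*Proof.* Let $|n_0|=1$ and $Dn_0=\lambda n_0$. Choose $b_0\perp n_0$ such that $\langle b_0,Kn_0\rangle>0$ and $z=(D-\lambda I)b_0\ne0$. Note that $z\perp n_0$. Put

$$n=n_0-tz,\qquad b=b_0+t\langle b_0,z\rangle n_0.$$

Then $b\perp n$ and $\langle b,Dn\rangle=-t|z|^2$. Take $t>0$ small and normalize $n$. □

*Proof of Theorem 9(a).* After relabeling, there is a point $x_*$ where $D=\frac12\nabla^2(g_1-g_2)$ is nonzero and, if $d=2$, not a multiple of $I$. Let $H=\frac12\nabla^2(g_1+g_2)(x_*)$.

We use the transfer function of a rank-one feedback, as in linear control:

$$T(s)=\langle Dn,(sI+AH)^{-1}b\rangle,\qquad s\ge0.$$

It is well defined because $AH$ has positive eigenvalues. We first choose $A,n,b$ as in Lemma 10 such that

$$T(0)>0>T(s_0)\quad\text{for some }s_0>0. \tag{12}$$

Let $n_0$ be a unit eigenvector of $D$ with nonzero eigenvalue. For some symmetric $A$, the vector $n_0$ is cyclic for $HA$. Indeed,

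$$H^{-1/2}(HA)^jn_0=(H^{1/2}AH^{1/2})^jH^{-1/2}n_0,$$

and every nonzero vector is cyclic for some symmetric matrix. Cyclicity is the nonvanishing of a polynomial in $A$. The matrices allowed by Lemma 10 have nonempty interior, so we can choose $A$ among them.

If $d\ge3$, take $n=n_0$. The vectors $n$, $(HA)^{-1}n$ and $(I+HA)^{-1}n$ are independent, as one sees by multiplying them by $HA(I+HA)$. Some $b\perp n$ therefore satisfies (12) with $s_0=1$.

If $d=2$, apply Lemma 11 with $K=(HA)^{-1}D$. Then $T(0)>0$, while $sT(s)\to\langle Dn,b\rangle<0$ as $s\to\infty$. Again (12) holds.

Scale $b$ so that $1+\varphi'(0)T(s_0)<0$. By Lemma 10 we can approximate

$$h_\infty(x)=A\big(\bar a(x)-\bar a(x_*)\big)+\rho\,b\,\varphi\big(\langle n,\delta(x)-\delta(x_*)\rangle/\rho\big).$$

This field vanishes at $x_*$, and its Jacobian $J$ there satisfies

$$\det(sI+J)=\det(sI+AH)\,\big(1+\varphi'(0)T(s)\big).$$

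The right side is positive at $0$ and negative at $s_0$. Thus $J$ is invertible and has a negative eigenvalue.

Next we check that $x_*$ is the only zero when $\rho$ is small. The map $\bar a$ is a diffeomorphism of $\mathbb R^d$. Any zero has the form $x(r)=\bar a^{-1}\big(\bar a(x_*)-rA^{-1}b\big)$, where

$$r=\rho\,\varphi\big(\langle n,\delta(x(r))-\delta(x_*)\rangle/\rho\big).$$

In particular $|r|<\rho$. The derivative of $\langle n,\delta(x(r))\rangle$ at $0$ is $-T(0)<0$. For small $\rho$, the two sides therefore have opposite signs unless $r=0$.

By $C^1$ convergence and confinement of the zeros, $h_N$ has exactly one zero for large $N$, and it is an unstable equilibrium. If $x_t$ converges or $h(x_t)\to0$, then by Lemma 1(a) the iterates converge to that zero. Lemma 1(b) excludes this. □

*Proof of (b).* Now $H$ and $D$ are constant and do not commute, so $K=H^{-1}D$ is not symmetric. Some vector in an orthonormal eigenbasis of $D$ is therefore not an eigenvector of $K$. Take $b,n$ from Lemma 11, and let

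$$\xi=\zeta\,(Rn-\gamma b,\ Rn+\gamma b)+\sqrt2\,W,$$

with $\zeta\sim\mathcal N(0,1)$ independent of $W\sim\mathcal N(0,I_{2d})$.

After subtracting the centered term $R\zeta n$, the update is a convex combination of two vectors that do not depend on $R$. Thus (2) holds with a constant independent of $R$. The computation for the third row of Lemma 10 shows that, as $R\to\infty$, the mean field converges in $C^1_{\rm loc}$ to

$$\bar a(x)+\gamma'b\,\varphi(\langle n,\delta(x)\rangle),\qquad\gamma'=\gamma\,\mathbb E|\zeta|.$$

Let $\bar x$ minimize $g_1+g_2$. The zeros of this field correspond to the solutions $r=\langle n,\delta(x)\rangle$ of

$$r+\gamma'\langle b,Kn\rangle\varphi(r)=\langle n,\delta(\bar x)\rangle.$$

There is exactly one solution, and it tends to $0$ as $\gamma\to\infty$. The Jacobian there is $H+\gamma'\varphi'(r)\,b(Dn)^\top$. Its determinant is positive, and its trace is negative for large $\gamma$. Fix such a $\gamma$, take $R$ large, and conclude as in (a). □

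*Proof of (c).* Sufficiency follows from (3).

Conversely, suppose that every mean field is a gradient. Then every field (11) has a symmetric Jacobian. Define $H,D$ as above at an arbitrary point.

Taking $b=0$ shows that $H$ commutes with an open set of symmetric matrices, so $H$ is a multiple of $I$. It follows that $b(Dn)^\top$ is symmetric whenever $b\perp n$. Applying this matrix and its transpose to $n$ gives $\langle Dn,n\rangle=0$ for all $n$. Thus $D=0$.

The argument applies to every pair of objectives, so all Hessians equal $c(x)I$. For $i\ne j$ we have $\partial_ic=\partial_j(\partial_i\partial_jg_1)=0$. Hence $c$ is constant. □

## 8 Conclusion

The bias of SMGDA can do more than select a subset of the Pareto set. With strongly convex quadratics and arbitrarily small Gaussian design noise, it can sustain a cycle whose size does not shrink with the noise, and it can approximate any flow of trade-offs. The algorithm settles for every admissible noise exactly when the Hessians agree, up to multiples of the identity in the plane. A potential in the sense of [8] exists for every such noise only for equal round Hessians.

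Our results concern fixed batch sizes and the steps in (1). The threshold $\sigma_0$ is not explicit, and the problems in Theorem 7 become ill-conditioned as the approximation improves. We leave open which flows are attainable with a bounded condition number.
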